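# Graphical Model Learning For Subsampled Time Series: A Sharp Identifiability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian time series with $p$ components and a sparse, connected conditional independence graph (CIG) is recorded only at every $M$th instant. Aliasing generically makes the CIG of the recorded series complete. We show that the original graph can nevertheless be recovered, without a parametric model, for $M$ of the order of $p$. For well-connected $d$-regular graphs the threshold is $p/(d+1)$. Below it, for generic spectra, the true graph is the unique sparsest explanation of the recorded series, and the aliased values of the power spectral density (PSD) can be separated. Above it the PSD is not identifiable, and from $p/(d+1)+2d$ onward neither is the graph. We also treat irregular graphs. Finally, we prove that a sparse-group log-sum penalized likelihood, adapted to aliasing, recovers the graph exactly with probability tending to one.

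## 1. Introduction

The CIG $\mathcal G=(V,\mathcal E)$, $V=[p]$, of a stationary Gaussian series $x(t)\in\mathbb R^p$ joins two components when they remain dependent given all the others. Its edges are the off-diagonal entries of the inverse PSD $S_x^{-1}(f)$ that do not vanish identically [2]. Tugnait [1] estimates it with a sparse-group log-sum penalty, used as a surrogate for the $\ell_0$ count following [3]. Other estimators appear in [4]–[7].

These methods target the graph of the series as recorded, but recording is often much slower than the interactions of interest. The daily returns analyzed in [1] are sums of intraday returns, and fMRI samples a filtered neural signal. In such cases the recorded PSD is a sum of aliases. Each alias has a sparse inverse, but the sum does not: on a connected graph, discarding every second sample generically produces the complete graph (Lemma 1).

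Known remedies rely on additional structure. First-order autoregressions can be identified from subsampled data when their innovations are non-Gaussian [8], [9]. Gaussian parametric models can be identified when some channels are observed at the full rate [10], or when suitable coefficient restrictions are known beforehand [11]. Purely graphical methods return an equivalence class [12]. Nonuniform sampling avoids the problem, but requires control of the sampler [13]. To our knowledge, no identifiability result covers an unknown CIG of a nonparametric Gaussian series under uniform subsampling.

In this paper we show that sparsity is enough, and we determine how much subsampling it can withstand. The main step is a uniqueness theorem for sums of inverses of sparse matrices. For well-connected regular graphs it holds whenever there are fewer unknowns than equations. The log-sum penalty then selects the true decomposition from a continuum of decompositions with the same likelihood.

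*Notation:* $\iota=\sqrt{-1}$, and $*$ denotes complex conjugation. For a matrix $B$, $B_{A,C}$ is a submatrix, $B_{i\cdot}$ is row $i$, $\|B\|$ is the Frobenius norm, and $\|B\|_0$ is the number of nonzero entries. The unit vectors are $e_i$, and $\mathcal D$ is the space of complex diagonal matrices. Node $i$ has degree $d_i$, and $N[i]$ consists of $i$ and its neighbors. We write $\operatorname{link}(A,C)$ for the largest number of vertex-disjoint paths from $A$ to $C$, one-vertex paths included. By Menger's theorem, this is the least size of a set meeting every such path. A property is *generic* if it holds outside a proper algebraic subset.

## 2. Aliased Inverse PSD Model

Every series below is real, zero-mean, stationary and Gaussian, with a PSD that is positive definite almost everywhere. Its edges are the pairs $\{i,j\}$ for which $[S_x^{-1}]_{ij}$ is not almost everywhere zero.

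We observe $y(t)=x(Mt)$ with $M\ge2$. For a tuple $\Omega=(\Phi_1,\dots,\Phi_M)$ of invertible matrices, put $\Sigma_k=\Phi_k^{-1}$ and $F(\Omega)=\sum_k\Sigma_k$. The aliasing formula reads

$$
S_y(f)=\frac1M F(\Omega_x(f)),\qquad \Omega_x(f)=\Big(S_x^{-1}\big(\tfrac{f+k-1}{M}\big)\Big)_{k=1}^M. \tag{1}
$$

Let $\mathcal L$ be the space of all complex matrices supported on the diagonal and the edges of $\mathcal G$. Its dimension is

$$\kappa=p+2|\mathcal E|.$$

Hermitian tuples are a real form of $\mathcal L^M$. Thus a generic property holds on an open, dense, full-measure set of positive definite tuples.

As in [1], one may take the PSD to be constant on each of $M$ equal bands of $(0,\frac12)$. We call this a *band model*. For every $f\in(0,\frac12)$, $\Omega_x(f)$ then lists the $M$ inverse band values, with the even-numbered ones conjugated. Band models are therefore parametrized by positive definite tuples $\Omega$, and two of them give the same law of $y$ exactly when they have the same $F(\Omega)$.

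**Definition.** $\mathcal G$ is *$M$-resolvable* if there is a proper algebraic set $\mathcal Z\subset\mathcal L^M$ such that every $\Omega\notin\mathcal Z$ has the following properties.

1. Each $\Phi_k$ is invertible with $\|\Phi_k\|_0=\kappa$, and the differential $dF$ at $\Omega$ is injective on $\mathcal L^M$.
2. If invertible complex matrices $\Phi'_1,\dots,\Phi'_{M'}$ satisfy
$$\sum_l(\Phi'_l)^{-1}=F(\Omega),\qquad \sum_l\|\Phi_l'\|_0\le M\kappa,$$
then $M'=M$ and the $\Phi'_l$ are a reordering of the $\Phi_k$.

The competing decomposition may have any number of terms, each with its own sparsity pattern.

## 3. Proposed Log-Sum Penalized Aliased Negative Log-Likelihood

Fix $f_0\in(0,\frac12)$, and let $\hat S$ be a smoothed periodogram of $y$ at $f_0$. Put $\bar F=F/M$ and $\Phi^{(ij)}=([\Phi_k]_{ij})_{k=1}^M$. For $\alpha\in[0,1]$ and $\epsilon>0$, the penalty of [1] is

$$
P_\epsilon(\Omega)=\alpha\sum_k\sum_{i\ne j}\ln\Big(1+\frac{|[\Phi_k]_{ij}|}{\epsilon}\Big)+(1-\alpha)\sum_{i\ne j}\ln\Big(1+\frac{\|\Phi^{(ij)}\|}{\epsilon}\Big).
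$$

We apply it to the unobserved aliases and minimize

$$
L(\Omega)=\ln\det\bar F(\Omega)+\operatorname{tr}\big(\hat S\,\bar F(\Omega)^{-1}\big)+\lambda P_\epsilon(\Omega). \tag{2}
$$

The minimum is taken over the compact set $\Theta$ of Hermitian tuples with all eigenvalues in $[\beta_{\max}^{-1},\beta_{\min}^{-1}]$. No sparsity pattern is imposed. The selected edges are the pairs with $\hat\Phi^{(ij)}\ne0$.

## 4. Identifiability

Call a graph *$r$-robust* if, after any $r$ or fewer nodes are deleted, one connected component contains all but at most one of the remaining nodes. Assume

- **(A1)** $\mathcal G$ is $d$-regular, with $d\ge3$ and $p\ge2d+3$.
- **(A2)** $\mathcal G$ is $d$-robust.

***Theorem 1 (Threshold).*** Under (A1) and (A2), the following hold.

(a) If $M<p/(d+1)$, then $\mathcal G$ is $M$-resolvable.

(b) If $M>p/(d+1)$, then almost every band model with graph $\mathcal G$ shares its law of $y$ with a continuum of band models with the same graph.

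(c) Suppose also that $\mathcal G$ is $(d+1)$-robust and $M\ge p/(d+1)+2d$. For every edge $\{u,v\}$ there is a nonempty open set of band models with graph $\mathcal G$, each of which has the same law of $y$ as a band model with edge set contained in $\mathcal E\setminus\{\{u,v\}\}$. $\bullet$

Regularity is not needed for identifiability itself.

***Theorem 2 (Irregular graphs).*** A connected graph is $M$-resolvable if it has $M+1$ disjoint node sets $C$, each satisfying both conditions below.

(i) $\operatorname{link}(N[i],C\setminus\{i\})\ge d_i$ for every node $i$.

(ii) There are $M-1$ disjoint pairs $\{i,j\}\subset V\setminus C$ with $\operatorname{link}(N[i]\cup N[j],C)\ge d_i+d_j$. $\bullet$

For an $M$-resolvable graph, call the series $x$ *nondegenerate* if $\Omega_x(f)\notin\mathcal Z$ on a set of frequencies of positive measure.

***Corollary 1 (Time series).*** Let $x$ be nondegenerate with $M$-resolvable graph $\mathcal G$. Let $x'$ be any series, with edge set $\mathcal E'$, such that $\{x'(M't)\}$ has the law of $\{x(Mt)\}$ and

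$$M'(p+2|\mathcal E'|)\le M(p+2|\mathcal E|).$$

Then $M'=M$ and $\mathcal E'=\mathcal E$. If both PSDs are real analytic, then $x'$ has the law of $x(t)$ or, for even $M$, of $(-1)^tx(t)$. $\bullet$

The last ambiguity is unavoidable, since the two series have identical subsamples.

**Remark 1 (Nondegeneracy is typical).** Consider either band models or graphical autoregressions of order $q\ge M$, for which $S_x^{-1}$ is a trigonometric polynomial of degree $q$ with values in $\mathcal L$. For each $f\in(0,\frac12)$, the real-linear map from the parameters to $\Omega_x(f)$ is onto the Hermitian tuples in $\mathcal L^M$. For autoregressions, this follows by interpolating at the $2M$ distinct points $\pm(f+k-1)/M$ and symmetrizing. By Fubini's theorem, almost every model in either family is nondegenerate.

Adding a small trigonometric polynomial also shows that nondegeneracy holds on an open dense set of continuous positive definite inverse PSDs with values in $\mathcal L$.

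Now suppose each channel is filtered before sampling, with a frequency response that is nonzero almost everywhere. This preserves the graph and acts on $\Omega_x(f)$ by an invertible linear map. For any fixed filters, almost every model in the two families thus remains nondegenerate. Graph identification therefore extends to temporal aggregation and to unknown sensor responses. $\square$

**Remark 2 (Role of the hypotheses).** Replacing $\Sigma_1,\Sigma_2$ by $\Sigma_1+te_ie_i^\top,\ \Sigma_2-te_ie_i^\top$ preserves $F$. By the Sherman–Morrison formula, it changes the inverses only on $N[i]\times N[i]$. Hence a graph with a leaf is never resolvable. Likewise, the decomposition on a $d$-regular graph ceases to be unique if competitors may use $\binom d2$ additional edges. $\square$

**Remark 3 (Sources of the method).** Comparing the tangent spaces of two decompositions is the method of Terracini's lemma and weak defectivity [14]. Assigning different coordinates to different summands by degeneration is in the spirit of [15]. The relation between ranks and disjoint paths is classical [16], [17]. Lemma 2 is analogous to two results in rigidity theory: vertex-redundant rigidity implies global rigidity [18], and generic measurements can determine an unknown graph [19]. The proofs, given in the appendices, do not invoke these results. $\square$

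## 5. Consistency

Assume

- **(A3)** $\mathcal G$ is $M$-resolvable, and $\Omega_0=\Omega_x(f_0)\in\mathcal L^M$ lies outside $\mathcal Z$ and in the interior of $\Theta$.

***Theorem 3 (Consistency).*** Under (A3), there are $\epsilon_0,C_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0]$ there is $\lambda_0>0$ such that, whenever

$$\|\hat S-S_y(f_0)\|\le\lambda,\qquad 0<\lambda\le\lambda_0,$$

every global minimizer $\hat\Omega$ of (2) selects exactly $\mathcal E$. After reordering, $\|\hat\Omega-\Omega_0\|\le C_0\lambda$. $\bullet$

In particular, suppose $\hat S$ has error $O_P(r_n)$ at sample size $n$. If $\lambda_n\to0$ and $\lambda_n/r_n\to\infty$, then the graph of the unobserved series is recovered with probability tending to one. Here the model, including $p$, is fixed.

## 6. Examples

**Random regular graphs.** Fix $d$. With probability tending to one, a random $d$-regular graph is an expander [20], and no set of bounded size spans more edges than it has nodes [21].

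Delete a set $Q$ of at most $d+1$ nodes. At most $d(d+1)$ components remain, so by expansion the set $A$ of nodes outside the largest component has bounded size. If $A$ spans $e(A)$ edges, then counting edges in $A\cup Q$ gives

$$d|A|-e(A)\le|A|+|Q|.$$

We have $e(A)\le1$ when $|A|=2$, and $e(A)\le|A|$ in general. Thus $|A|\ge2$ forces $|Q|\ge2d-3$.

Theorem 1(a,b) therefore applies to almost all $d$-regular graphs for $d\ge4$, and the whole theorem applies for $d\ge5$. For a concrete scale, a 4-robust 4-regular graph on 128 nodes is generically determined by every 25th sample.

**Irregular expanders.** Suppose the degrees lie in $[2,\Delta]$ and every $A$ with $|A|\le p/2$ has at least $\eta|A|$ outside neighbors. Put $b=\lceil2\Delta/\eta\rceil$ and $r=b+2\Delta$, and suppose no cycle is shorter than $r$. For large $p$, the graph is $M$-resolvable for all $M\le p/r-1$.

To see this, let $C$ be any $r$-set. Let $I$ be either a single node or a pair outside $C$ at distance greater than $2b$. Suppose a set $Q\subset V\setminus I$ with $|Q|<\sum_{i\in I}d_i$ separates $I$ from $C\setminus I$.

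Any union of components of $\mathcal G-Q$ has fewer than $b$ or more than $p/2$ nodes. The components missing $I$ contain at least $b$ nodes of $C$. Hence the union $A$ of the components meeting $I$ has fewer than $b$ nodes, and $A\cup Q$ spans a forest.

Start a non-backtracking walk along each edge leaving $I$. Each reaches $Q$ within $b$ steps, and they reach distinct nodes. This contradicts the size of $Q$, so Menger's theorem gives the links required in Theorem 2. A greedy choice supplies $p/2-O(1)$ disjoint distant pairs.

The order $p$ is optimal, since the proof of Theorem 1(b) applies to any graph with $M\kappa>p^2$.

## 7. Conclusions

A sparse, well-connected graph can be identified from a Gaussian series subsampled by a factor proportional to the number of nodes. For regular graphs we located the threshold at $p/(d+1)$, and we showed that an aliased log-sum penalized likelihood is consistent below it.

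We have not settled the case $M=p/(d+1)$, or graph identifiability in the window of width $2d$ above it. Autoregressions of order below $M$ are not shown to be nondegenerate. The constants in Theorem 3 are not quantified in $p$, and we do not claim an efficient algorithm for minimizing (2).

## Appendix A. From a Rank Condition to Uniqueness

In the appendices the graph is connected. Lemma 1(iii) and Lemma 2 assume $2\le M<p$.

***Lemma 1.***

(i) For generic $\Phi\in\mathcal L$ and $\Sigma=\Phi^{-1}$, all principal submatrices of $\Phi$ and $\Sigma$ are invertible, and $\operatorname{rank}\Sigma_{A,C}\ge\operatorname{link}(A,C)$ for all $A,C$. In particular, $\Sigma$ has no zero entry.

(ii) Every rank-one matrix is a limit of inverses of matrices in $\mathcal L$.

(iii) For generic $\Omega$, the vectors $\Sigma_1e_c,\dots,\Sigma_Me_c$ are independent for each $c$. Every sum of two or more of the $\Sigma_k$ has an inverse with no zero entry.

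*Proof.* Each generic assertion needs only one example, which may be a limit.

(i) For the principal submatrices take $\Phi=I$. For the rank bound, orient a family of disjoint paths from $A$ to $C$, and let $P$ be its nilpotent adjacency matrix. The submatrix of $(I-P)^{-1}$ indexed by the starts and ends of the paths is the identity.

(ii) If $\Lambda$ is the graph Laplacian, then $t(\Lambda+tI)^{-1}\to\mathbf1\mathbf1^\top/p$ as $t\to0$. Multiply on both sides by invertible diagonal matrices and take limits.

(iii) For the first claim take $\Sigma_k=e_k\mathbf1^\top$. For the second, take one summand equal to $\mathbf1\mathbf1^\top$ and let the others sum to $I$. $\square$

Put $\mathcal T_k=\Sigma_k\mathcal L\Sigma_k$. This space has dimension $\kappa$ and contains both $\Sigma_k\mathcal D$ and $\mathcal D\Sigma_k$. The image of $dF$ is $\mathcal T=\sum_k\mathcal T_k$. Consider the following condition.

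**(R)** For generic $\Omega$ and every node $c$: if $Y_k\in\mathcal T_k$ and $\sum_kY_k$ vanishes outside column $c$, then each $Y_k$ is a multiple of $\Sigma_ke_ce_c^\top$.

These $M$ solutions are always present, so (R) is a maximal-rank condition. By transposition, it implies the same statement for rows.

***Lemma 2.*** Condition (R) implies $M$-resolvability.

*Proof.* Applying (R) with two different columns shows that the sum $\sum_k\mathcal T_k$ is direct. Thus $dF$ is injective. Counting dimensions in (R) gives $M\kappa-M\le p^2-p$, so

$$M\kappa<p^2. \tag{3}$$

Fix $M'$ and coordinate subspaces $\mathcal L'_1,\dots,\mathcal L'_{M'}$ of $\mathbb C^{p\times p}$, each containing an invertible matrix, with total dimension at most $M\kappa$. There are finitely many choices. Consider the constructible set of pairs $(\Omega,\Omega')$, with $\Phi'_l\in\mathcal L_l'$, for which the sums of inverses agree but $\Omega'$ is not a reordering of $\Omega$. It suffices to show that its projection to $\mathcal L^M$ is not Zariski dense.

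Suppose it is dense. A dominant morphism of complex varieties is a submersion on a nonempty Zariski open set [22, §III.10]. Hence there is a holomorphic section $\Omega\mapsto\Omega'(\Omega)$ on a ball where (R), its row version and Lemma 1 all hold.

Put $\Sigma_l'=(\Phi_l')^{-1}$ and $\mathcal T'_l=\Sigma'_l\mathcal L'_l\Sigma'_l$. Differentiating $\sum_k\Sigma_k=\sum_l\Sigma'_l$ gives $\mathcal T\subseteq\sum_l\mathcal T'_l$. Since $\dim\mathcal T=M\kappa$, equality holds. In particular, $\mathcal T'_l\subseteq\mathcal T$.

The matrix $\Sigma'_le_ce_c^\top$ belongs to $\mathcal T'_l$ and is supported on column $c$. Apply (R) to every column, and its transpose to every row. This gives diagonal matrices $E_{lk},E'_{lk}$ with

$$\Sigma'_l=\sum_k\Sigma_kE_{lk}=\sum_kE'_{lk}\Sigma_k.$$

Directness yields $\Sigma_kE_{lk}=E'_{lk}\Sigma_k$. As $\Sigma_k$ has no zero entry, both diagonal matrices equal the same scalar matrix $a_{lk}I$. Thus

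$$\Sigma'_l=\sum_ka_{lk}\Sigma_k,\qquad\sum_la_{lk}=1, \tag{4}$$

with holomorphic coefficients.

At a point of the ball, let $J_l=\{k:a_{lk}\ne0\}$ and $\mathcal S=\operatorname{span}\{\Sigma_1,\dots,\Sigma_M\}$. Differentiating (4) shows that

$$\sum_ka_{lk}Y_k\in\mathcal T'_l+\mathcal S\qquad\text{for all }Y_k\in\mathcal T_k.$$

So the image of $\mathcal T'_l$ in $\mathcal T/\mathcal S$ has dimension at least $|J_l|(\kappa-1)$. Since $0\ne\Sigma'_l\in\mathcal T'_l\cap\mathcal S$,

$$\dim\mathcal L'_l\ge|J_l|(\kappa-1)+1.$$

The sets $J_l$ cover $[M]$. If two of them overlapped, the total dimension would be at least $(M+1)(\kappa-1)+1>M\kappa$. They therefore form a partition, and $\Sigma'_l=\sum_{k\in J_l}\Sigma_k$.

If some $|J_l|\ge2$, then Lemma 1(iii) gives $\|\Phi'_l\|_0=p^2$, contradicting (3). Hence $\Omega'$ is a reordering of $\Omega$, which is a contradiction. $\square$

## Appendix B. Separating the Aliases

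For $C\subseteq V$, let $\mathcal W_C$ be the Zariski closure of the set of matrices $\Sigma_{V,C}$ with $\Sigma^{-1}\in\mathcal L$. It is a cone, and it contains all rank-one matrices.

Given an invertible $\Phi\in\mathcal L$ and $W_1,\dots,W_{M-1}\in\mathcal W_C$, define

$$
\mathcal A(B,\xi)=B\Sigma_{V,C}+\sum_{l=1}^{M-1}\Phi W_l\operatorname{diag}(\xi_l),\qquad B\in\mathcal L,\ \ \xi_l\in\mathbb C^C. \tag{5}
$$

Its kernel always contains

$$\mathcal K=\{(E\Phi,0):E\in\mathcal D,\ E_{C,C}=0\}.$$

Call $C$ *determining* if $\ker\mathcal A=\mathcal K$ for some choice of $\Phi$ and the $W_l$. Call it *spanning* if $\mathcal A$ is onto for some choice. Both are maximal-rank conditions. Each, once true, therefore holds for generic $\Omega$ and every $k$, with $\Phi=\Phi_k$ and with the $W_l$ taken from the other $\Sigma$'s. Singletons are spanning, as one sees by taking $B$ diagonal.

***Lemma 3.***

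(i) If every node is avoided by some family of $M$ disjoint determining sets, then (R) holds.

(ii) If $V$ has a partition into at most $M$ spanning sets, then $dF$ is generically onto.

*Proof.* Denote the sets by $C_1,\dots,C_M$, adding empty sets in (ii) if needed. Fix a generic $\Omega$ and choose complements $\mathcal T_k=\mathcal T_k^\circ\oplus\Sigma_k\mathcal D$. Let $D_k(t)$ be diagonal, with entries $1$ on $C_k$ and $t$ elsewhere. Define

$$
\mathcal J_t(Y,E)=\sum_k\big(Y_kD_k(t)+\Sigma_kE_k\big),\qquad Y_k\in\mathcal T_k^\circ,\ E_k\in\mathcal D.
$$

For $t\ne0$, the matrix $D_k(t)^{-1}\Phi_k$ lies in $\mathcal L$, and its tangent space is $\mathcal T_kD_k(t)=\mathcal T_k^\circ D_k(t)\oplus\Sigma_k\mathcal D$. Thus $\mathcal J_t$ is $dF$ at the rescaled tuple, up to an isomorphism of its domain. By semicontinuity of rank, it suffices to examine $t=0$.

Restrict $\mathcal J_0$ to the columns $C_k$ and multiply on the left by $\Phi_k$. The result is (5), with $\Sigma_kB\Sigma_k=Y_k+\Sigma_kE_k$.

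For (i), let the sets avoid $c$, and suppose $\mathcal J_0(Y,E)$ vanishes outside column $c$. The determining property gives $Y_k\in\Sigma_k\mathcal D$, hence $Y_k=0$. Lemma 1(iii) then forces every $E_k$ to be supported at $(c,c)$. The solution space has dimension $M$, as required.

For (ii), each block of columns is onto. The block $C_k$ depends only on $Y_k$ and on the diagonal entries indexed by $C_k$, so different blocks use disjoint variables. $\square$

From now on $\Phi$ is generic, and $R_i$ denotes the row space of $\Sigma_{N[i],C}$. As $B$ varies, the rows of $B\Sigma_{V,C}$ range independently over the spaces $R_i$. We also have

$$\Phi_{i\cdot}\Sigma_{V,C\setminus\{i\}}=0. \tag{6}$$

Hence $\dim R_i\le d_i$ for $i\notin C$. Moreover, if $\operatorname{link}(N[i],C\setminus\{i\})\ge d_i$ for all $i$, then row $i$ of $\Phi$ spans the left kernel of $\Sigma_{N[i],C\setminus\{i\}}$. In that case,

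$$\mathcal A(B,0)=0\ \Longrightarrow\ (B,0)\in\mathcal K. \tag{7}$$

**Proof of Theorem 2.** For one of the sets $C$, let $\{i_l,j_l\}$ be the given pairs and choose $W_l=\Sigma(e_{i_l}+e_{j_l})\mathbf1^\top$. If $\mathcal A(B,\xi)=0$, then $\xi_l^\top\in R_{i_l}\cap R_{j_l}$. This intersection is zero, because $\dim(R_{i_l}+R_{j_l})\ge d_{i_l}+d_{j_l}$. By (7), $C$ is determining. Each node is avoided by at least $M$ of the sets, so Lemmas 3 and 2 apply. $\square$

## Appendix C. Proofs of Theorem 1 and Corollary 1

To reach the exact threshold, we must work with only $d+1$ columns per alias.

***Lemma 4.*** Consider a connected graph of maximum degree $d$, and a set $C$ of $d+1$ nodes of degree $d$. Let $X$ be the union of $C$ and all $N[i]$ with $d_i<d$. Suppose that

- **(F1)** $\operatorname{link}(N[i],C')=d$ whenever $d_i=d$ and $C'\subseteq C\setminus\{i\}$ has size $d$;
- **(F2)** $\operatorname{link}(N[i]\cup N[j],C)=d+1$ for distinct $i,j\notin X$.

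If the graph is regular and $M(d+1)\le p$, then $C$ is determining. If $M\ge p/(d+1)+|X\setminus C|$, then $C$ is spanning.

*Proof.*

*Step 1: the row spaces.* For $c\in C$, the space $R_c$ contains $\Phi_{c\cdot}\Sigma_{V,C}=e_c^\top$. By (F1) it also projects onto the other $d$ coordinates. Hence $\Sigma_{N[c],C}$ is invertible.

For $i\notin X$, (6) and (F1) show that $\Sigma_{N[i],C}$ has a one-dimensional right kernel. It is spanned by a vector $\nu_i$ with no zero coordinate. By (F2), no two $\nu_i$ are proportional.

*Step 2: $\mathcal W_C$ contains every matrix $Z$ with $Z\mathbf1=0$ whose rows in $X$ vanish.* Fix $c_0\in C$, and put

$$C'=C\setminus\{c_0\},\qquad A=V\setminus C',\qquad U=\Sigma_{V,C'}(\Sigma_{C',C'})^{-1}.$$

The rows of $U$ in $C'$ form the identity, and $\Phi_{i\cdot}U=0$ for $i\in A$. Replace each row $c\in C'$ of $\Phi$ by a nonzero row, supported on $N[c]$, that annihilates $U$. This is possible because there are $d$ equations in $d+1$ unknowns. The resulting $\Psi\in\mathcal L$ satisfies $\Psi U=0$, and $\Psi_{A,A}=\Phi_{A,A}$ is invertible.

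Let $\Pi$ be the diagonal projection onto $C'$. The Schur complement of $\Psi+t\Pi$ on $C'$ is $tI$. Block inversion therefore gives, as $t\to0$,

$$
t\big[(\Psi+t\Pi)^{-1}\big]_{V,C}\longrightarrow[\,U,\ U\mu\,],\qquad \mu_c=-\Psi_{c\cdot}h. \tag{8}
$$

Here $h$ equals $(\Psi_{A,A})^{-1}e_{c_0}$ on $A$ and vanishes on $C'$.

The matrix $[U,h]$ has rank $d+1$, and $\Phi[U,h]$ is supported on the rows $C$. Thus $[U,h]$ and $\Sigma_{V,C}$ have the same column space. If $\mu_c=0$, the nonzero row $\Psi_{c\cdot}$ would annihilate $\Sigma_{V,C}$, contradicting Step 1. Hence every $\mu_c$ is nonzero.

Now perturb the rows of $U$ outside $X$ slightly, obtaining $U'$. If $d_i=d$, the rows of $U$ in $N[i]$ form a $(d+1)\times d$ matrix of rank $d$, whose left null vector varies continuously. If $d_i<d$, these rows do not change. So there is $\Psi'\in\mathcal L$ near $\Psi$ with $\Psi'U'=0$, and (8) applies to it with every $\mu'_c\ne0$.

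Rescaling row $c$ of $\Psi'$ rescales $\mu'_c$, so we may arrange $\mu'=-\mathbf1$. Thus $[U',-U'\mathbf1]\in\mathcal W_C$. By Zariski closedness, this holds for every $U'$ that agrees with $U$ on $X$. Take $U'=U+sZ_{V,C'}$, divide by $s$, and let $s\to\infty$. The limit is $Z$.

*Step 3: choosing the other aliases.* For $i\notin X$, multiplying row $i$ of (5) by $\nu_i$ eliminates $B$. What remains is the linear form

$$
\ell_i(\xi)=\sum_lh_{il}^\top\xi_l,\qquad h_{il}(c)=[\Phi W_l]_{ic}\,\nu_i(c).
$$

Use the matrices of Step 2 for the $W_l$. Since $\Phi_{V\setminus X,V\setminus X}$ is invertible, the rows of $\Phi W_l$ outside $X$ can be arbitrary zero-sum vectors. Hence the $h_{il}$ can be chosen independently in the hyperplanes

$$\mathcal H_i=\Big\{h\in\mathbb C^C:\ \sum_c h(c)/\nu_i(c)=0\Big\}.$$

These are distinct by Step 1.

From any $d+1$ distinct hyperplanes $\mathcal H_1,\dots,\mathcal H_{d+1}$ of $\mathbb C^{d+1}$, one can choose a basis with one vector in each. Start with a vector in $\mathcal H_1\setminus\mathcal H_{d+1}$ and choose the next $d-1$ greedily. Their span differs from $\mathcal H_{d+1}$, so the last choice is possible too. For fewer hyperplanes, greedy choice gives independent vectors.

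Split $V\setminus X$ into groups of size $d+1$, with at most one smaller group. To assign a group to an index $l$, choose its vectors $h_{il}$ independent and set $h_{il}=0$ for the other $i\notin X$.

In the regular case $X=C$, and $M(d+1)\le p$ provides at least $M-1$ full groups. Assign one to each $l$. Then $\mathcal A(B,\xi)=0$ forces $\xi=0$, and (7) shows that $C$ is determining.

For the spanning claim, assign all the groups, which uses at most $\lceil p/(d+1)\rceil-1$ indices. The forms $\ell_i$ are then independent. For each $i\in X\setminus C$, use one further index with $W_l=\Sigma e_i\mathbf1^\top$.

The image of $\mathcal A$ now contains every matrix whose rows in $X$ are arbitrary and whose other rows lie in the corresponding $R_i$. The quotient by these matrices is $\mathbb C^{V\setminus X}$, and the forms $\ell_i$ map onto it. $\square$

***Lemma 5.*** Assume (A1) and (A2). Every $(d+1)$-set $C$ that is not of the form $N[w]$ in $\mathcal G$ satisfies (F1) and (F2) in $\mathcal G$.

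If $\mathcal G$ is $(d+1)$-robust and $\mathcal G^-$ is obtained by deleting an edge $\{u,v\}$, then $\mathcal G^-$ is connected, and every such $C$ avoiding $u,v$ satisfies (F1) and (F2) in $\mathcal G^-$.

*Proof.* Let $|Q|\le d$. The main component of $\mathcal G-Q$ omits at most one node $w$, and in that case $Q$ is the set of neighbors of $w$. In particular, $\mathcal G-Q$ is connected when $|Q|<d$. It follows that $N[i]\ne N[j]$ for $i\ne j$, since otherwise $d-1$ nodes would separate $\{i,j\}$ from the rest.

The main component has at least five nodes. Under $(d+1)$-robustness, deleting the edge $\{u,v\}$ cannot split it into two parts of size at least two. Indeed, deleting from $\mathcal G-Q$ the endpoint in the larger part would leave two separated sets of size at least two. So in $\mathcal G^--Q$ the main component loses at most one more node, which is $u$ or $v$. Taking $Q=\emptyset$ and using $d\ge3$ shows that $\mathcal G^-$ is connected.

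For (F1), let $|Q|<d$. The set $N[i]\setminus Q$ has at least two nodes. The set $C'\setminus Q$ is nonempty, and avoids $u,v$ in the case of $\mathcal G^-$. Both therefore meet the main component.

For (F2), let $|Q|\le d$. Neither $C$ nor $N[i]\cup N[j]$ is contained in $Q$ or in any $N[w]$. In the case of $\mathcal G^-$, both avoid $u,v$. Again both meet the main component. Menger's theorem gives (F1) and (F2). $\square$

Any set of $p'\ge p-2$ nodes contains $\lfloor p'/(d+1)\rfloor$ disjoint sets $C$ of this kind. Indeed, if we choose disjoint $(d+1)$-sets at random, the expected number of the form $N[w]$ is at most

$$\frac{p'}4\cdot\frac{p'+2}{\binom{p'}3}<1,$$

because $p'\ge7$ and $4\le d+1\le p'-3$.

**Proof of Theorem 1.**

(a) We have $M(d+1)\le p-1$. For each node $c$, choose $M$ disjoint sets as above in $V\setminus\{c\}$. They are determining by Lemmas 5 and 4. Now apply Lemmas 3(i) and 2.

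(b) On positive definite tuples, $F$ is a real analytic map from dimension $Mp(d+1)$ to the smaller dimension $p^2$. Its rank is locally constant outside a null set. At such points, the constant-rank theorem gives fibers of positive dimension.

(c) Work in $\mathcal G^-$, where $|X\setminus C|\le2d$. Partition $V$ into $\lfloor(p-2)/(d+1)\rfloor$ sets as above that avoid $u,v$, together with at most $d+2$ singletons. There are at most $M$ parts, and all are spanning.

By Lemma 3(ii), the differential of $F$ for $\mathcal G^-$ is onto at some positive definite tuple $\Omega^-$. This differential is the complexification of the real differential on Hermitian tuples, which is therefore onto as well. So positive definite tuples supported on $\mathcal G^-$ realize a whole neighborhood of $F(\Omega^-)$. Every tuple with graph $\mathcal G$ sufficiently close to $\Omega^-$ maps into this neighborhood. $\square$

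**Proof of Corollary 1.** Apply resolvability to (1), absorbing the factor $M/M'$ into the competing matrices. We get $M'=M$, and $\Omega_{x'}(f)$ is a reordering of $\Omega_x(f)$ on a set of positive measure. Hence $\mathcal E\subseteq\mathcal E'$, and the edge count gives equality.

In the analytic case, one reordering occurs on a set of positive measure. Thus $S_{x'}(f)=S_x(f+k/M)$ identically for some integer $k$. Both PSDs satisfy $S(-f)=S(f)^*$, so $S_x$ is invariant under a shift by $2k/M$. Injectivity of $dF$ makes the aliases distinct, so $M$ divides $2k$. $\square$

## Appendix D. Proof of Theorem 3

Constants $c_1,c_2,\dots$ below do not depend on $\epsilon$ or $\lambda$. Put $S=\bar F(\Omega_0)$ and

$$g(A)=\ln\det A+\operatorname{tr}(\hat SA^{-1})-\ln\det\hat S-p.$$

For small $\lambda_0$, both $\hat S$ and $\bar F(\Theta)$ lie in a fixed compact set of positive definite matrices. On this set,

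$$
c_1\|A-\hat S\|^2\le g(A)\le c_2\|A-\hat S\|^2,\qquad\|\nabla g(A)\|\le c_2\|A-\hat S\|. \tag{9}
$$

Write $\Omega-\Omega_0=\Delta_{\rm on}+\Delta_{\rm off}$, where $\Delta_{\rm on}\in\mathcal L^M$ and $\Delta_{\rm off}$ is supported on non-edges. Choose an open ball $\mathcal N\subset\Theta$ of small radius $\rho$ about $\Omega_0$. On it, all edge entries are bounded away from zero, and injectivity of $dF$ gives

$$\|\Delta_{\rm on}\|\le c_3\big(\|\bar F(\Omega)-S\|+\|\Delta_{\rm off}\|\big). \tag{10}$$

*Localization.* Put $s=2|\mathcal E|$. There is $\eta>0$ with the following property. If no reordering of $\Omega\in\Theta$ lies in $\mathcal N$, and $\|\bar F(\Omega)-S\|\le\eta$, then at least $Ms+1$ off-diagonal entries of $\Omega$ have modulus at least $\eta$. Otherwise, compactness would give a second exact decomposition with at most $M\kappa$ nonzero entries, contrary to (A3).

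Such an $\Omega$ also has at least $s+1$ groups $\Phi^{(ij)}$ of norm at least $\eta$. With $w=\alpha Ms+(1-\alpha)s$,

$$P_\epsilon(\Omega)-P_\epsilon(\Omega_0)\ge(w+1)\ln(\eta/\epsilon)-w\ln(1+c_4/\epsilon).$$

This is at least $1$ for small $\epsilon$. Hence $L(\Omega)-L(\Omega_0)\ge\lambda-c_2\lambda^2>0$ for small $\lambda$.

If instead $\|\bar F(\Omega)-S\|>\eta$, then for $\lambda\le\eta/2$,

$$L(\Omega)-L(\Omega_0)\ge c_1\eta^2/4-c_2\lambda^2-\lambda P_\epsilon(\Omega_0).$$

This is also positive for small $\lambda$. So, after reordering, $\hat\Omega\in\mathcal N$.

*Rate.* On $\mathcal N$, the edge terms of $P_\epsilon$ are Lipschitz uniformly in $\epsilon$. By concavity, the non-edge terms sum to at least $\gamma\|\Delta_{\rm off}\|$, where

$$\gamma=\rho^{-1}\ln(1+\rho/\epsilon)\to\infty\qquad(\epsilon\to0).$$

Let $z=\|\bar F(\hat\Omega)-\hat S\|$, and evaluate $\Delta_{\rm on},\Delta_{\rm off}$ at $\hat\Omega$. The inequality $L(\hat\Omega)\le L(\Omega_0)$, together with (9) and (10), gives

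$$c_1z^2+\lambda\gamma\|\Delta_{\rm off}\|\le c_5\lambda\big(\lambda+z+\|\Delta_{\rm off}\|\big).$$

Once $\gamma\ge c_5+1$, it follows that $z+\|\Delta_{\rm off}\|\le c_6\lambda$. Then (10) gives $\|\hat\Omega-\Omega_0\|\le C_0\lambda$.

*Exact recovery.* Setting $\Delta_{\rm off}$ to zero keeps the tuple in $\mathcal N$. By (9) and the bounds just proved, it raises the likelihood term by at most $c_7\lambda\|\Delta_{\rm off}\|$. It lowers the penalty term by at least $\gamma\lambda\|\Delta_{\rm off}\|$. For $\gamma>c_7$, minimality forces $\Delta_{\rm off}=0$. All true edges are nonzero on $\mathcal N$, so the selected edge set is $\mathcal E$. $\square$
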